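# SELECTING THE SAFEST DESIGN: A FOLD DETERMINES THE COST ABOVE THE LOWER BOUND

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

We study fixed-confidence selection of the safest of $K$ simulated designs when failures are rare and one design is much safer than the rest. We ask how closely a single algorithm can follow the information theoretic lower bound $T\log(1/\delta)$. We determine the answer up to $O(T)$, in a local minimax sense and uniformly in the rarity. The excess cost is $O(T)$ except near explicit critical ratios between the failure probabilities of the *inferior* designs. Such ratios exist exactly when $K\ge3$. At them the most confusing alternative, viewed as a function of the instance, has a fold. Each design at a fold adds one quarter of its Lagrange multiplier times $\log\log(1/\delta)$ to the cost. For three designs with equal sampling costs, the critical ratio is about $1.097$ and the minimax excess is asymptotically about $0.107\,T\log\log(1/\delta)$.

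## 1 INTRODUCTION

Suppose that several designs of a highly reliable system can be simulated, and that the one least likely to fail must be selected with error probability at most $\delta$. Bhattacharjee and Juneja (2024) analyze the lower bound of Garivier and Kaufmann (2016) for this problem as the failure probabilities $f_j$ shrink. They show that the second safest design sets the cost. They also show that a much less safe design $j$ receives a share of the effort of order $f_2/(f_j\log(f_j/f_2))$.

This last fact has an odd consequence. To discard design $j$, one must rule out that it and the safest design share a certain pooled failure probability $\mu_j$. When the safest design essentially never fails, $\mu_j$ is of order $f_2/\log(f_j/f_2)$ for large $f_j$. Since also $\mu_j\le f_j$, the pooled probability rises and then falls as design $j$ gets worse. We ask whether the turning point has a cost. It does, and it is the only source of unbounded excess over the lower bound.

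The guarantees that we know of are too coarse to see this. The stopping threshold of Bhattacharjee and Juneja (2024) exceeds $\log(1/\delta)$ by the logarithm of the sample size, which diverges with the rarity. The sharper thresholds of Kaufmann and Koolen (2021) add a multiple of $\log\log(1/\delta)$ at every instance, as well as an iterated logarithm of the sample size. For Bernoulli arms, Nguyen and Dam (2026) bound the excess of a top-two rule over its fixed-fraction benchmark by $O(\sqrt{\log(1/\delta)\log\log(1/\delta)})$, with instance dependent constants. The gap-entropy theorem of Aronow et al. (2026) determines costs up to constant factors.

The closest precedents are in sequential testing. For a simple null and a one-parameter alternative, the minimax excess is $\frac12\log\log(1/\delta)+O(1)$ units of information (Pollak 1978). Invariance removes a common nuisance parameter when two populations are sampled adaptively (Robbins and Siegmund 1974), but that argument does not extend to three (Jennison et al. 1982).

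An example explains our answer. Let $L=\log(1/\delta)$, let design 1 never fail, fix $f_2$ and vary $f_3$. A run resolves $\log f_3$ to within $L^{-1/2}$. Each resolvable value of $f_3$ uses some of the error probability allowed at its own $\mu_3$. Usually only boundedly many values draw on the same allowance. At the turning point, $\log\mu_3$ moves by only $L^{-1/2}$ while $\log f_3$ moves by $L^{-1/4}$. So $L^{1/4}$ values share one allowance, and the evidence against design 3 must rise by $\frac14\log L$.

We make three contributions. 1) We locate the folds for every $K$ and all sampling costs. 2) We prove that every $\delta$-correct algorithm pays for them. 3) We give an algorithm that pays only this price and a bounded remainder, uniformly over the rarity and over all ratios between the inferior designs.

Section 2 recalls the lower bound and Section 3 states the main theorem. Section 4 gives the algorithm and Section 5 a numerical example. Complete proofs are in the appendix.

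## 2 BACKGROUND

A trial of design $i$ costs $c_i>0$ and fails with probability $\eta_i\in(0,1)$, independently of all other trials. The costs are known. An algorithm that makes $N_i$ trials of design $i$ has total cost $\tau=\sum_ic_iN_i$.

**$\delta$-correct algorithms:** An algorithm is $\delta$-correct if, for every $\eta$ with a unique smallest coordinate, it stops almost surely and selects that design with probability at least $1-\delta$.

We use two standard facts (Kaufmann et al. 2016, Lemma 1 and its proof). Let $d$ be the Bernoulli divergence. If $\mathbb E_\eta\tau<\infty$, the divergence between the laws of a run under $\eta$ and $\eta'$ is $\sum_i\mathbb E_\eta[N_i]\,d(\eta_i,\eta_i')$. If $\delta\le1/2$ and an event has probability at least $1-\delta$ under $P$ and at most $\delta$ under $Q$, then
$$\mathrm{KL}(P\|Q)\ge\log(1/(2.4\delta))\ge L-1.\tag{1}$$
These facts give the usual bound $\mathbb E_\eta\tau\ge\log(1/(2.4\delta))/V_c^*(\eta)$, where $V_c^*$ is the maxmin information per unit cost.

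In the analysis, design 1 is the safest. The indices $j,k$ range over the competitors $2,\dots,K$, which are not ordered. We write $f_j=\eta_j$ and $f_*=\min_jf_j$. The letters $C$ and $\varepsilon$ denote positive constants that depend only on $K$ and the costs and may change from line to line. Throughout, $L$ exceeds such a constant. The Poisson divergence $D(a,b)=a\log(a/b)-a+b$ satisfies
$$(\sqrt a-\sqrt b)^2\le D(a,b)\le(a-b)^2/b.\tag{2}$$

## 3 THE RARE EVENT REGIME

We measure cost on
$$\mathbf U_\delta=\{\eta:\ \max_jf_j\le L^{-3},\ \eta_1\le L^{-3}f_*\}.$$
Every family in the classes $\mathbf U_1$ and $\mathbf U_2$ of Bhattacharjee and Juneja (2024) enters this set as their rarity parameter tends to zero. Let $\mathbf U^+$ be the same set with $2L^{-3}$ in place of $L^{-3}$.

Their rare event approximation to $1/V_c^*$, taken at $\eta_1=0$, is
$$T=T(f)=\min\Big\{c_1t+\sum_jc_js_j:\ f_js_j\log(1+t/s_j)\ge1\ \ \forall j\Big\}.\tag{3}$$
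The *excess* of an algorithm is $R(\eta)=\mathbb E_\eta[\tau]/T(f)-L$.

To solve (3), let
$$g(y)=\frac{e^y-1}{y},\qquad h(y)=e^y(y-1)+1,\qquad\phi(x)=\frac1{h(1/x)},\qquad\Gamma(x)=\sum_kc_k\phi(x_k)-c_1.$$
By monotonicity, there are unique $t^*>1/f_*$ and $y_j=1/x_j>0$ with
$$g(y_j)=t^*f_j\quad\forall j,\qquad\Gamma(x)=0.\tag{4}$$
Put $\mu_j=f_je^{-y_j}=g(-y_j)/t^*$ and $\lambda_j=c_j\phi(x_j)/\mu_j$. Since $D(f_j,\mu_j)=\mu_jh(y_j)$, every allocation satisfies
$$c_1t+\sum_jc_js_j=\sum_j\lambda_j\big(\mu_jt+s_jD(f_j,\mu_j)\big).\tag{5}$$
The minimum over $\nu$ of $\nu t+sD(f_j,\nu)$ is $f_js\log(1+t/s)$, attained at $\nu=f_js/(t+s)$. Hence $t=t^*$ and $s_j=x_j/f_j$ solve (3), with pooled probabilities $\mu_j$, multipliers $\lambda_j$ and value $T=\sum_j\lambda_j$. The share of design $j$ is
$$\alpha_j=\frac{\lambda_j}T=\frac{c_j\rho(x_j)}{\sum_kc_k\rho(x_k)},\qquad\rho(x)=\frac{\phi(x)}{g(-1/x)}.$$

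With $y=1/x$, let
$$A(x)=\frac{y^2e^y(e^y-1)}{h(y)^3},\qquad B(x)=\frac{y^2e^y(e^y-1)}{h(y)^2(e^y-1-y)}.$$
Extend $\phi,\rho,A,B$ by zero at $x=0$, and define
$$G_j(x)=c_jB(x_j)-\sum_{k\ne j}c_kA(x_k),\qquad\ell_j(x)=\log^+\frac1{|G_j(x)|+L^{-1/4}},\qquad\Psi(f)=\sum_j\alpha_j\ell_j(x).$$
Design $j$ is *at a fold* when $G_j(x)=0$. The vector $x$, and hence $\Psi$, depends only on the ratios of the $f_j$.

**Theorem 1** For all sufficiently small $\delta$, the following hold.

(a) Algorithm 1 is $\delta$-correct and has $R(\eta)\le\Psi(f)+C$ for all $\eta\in\mathbf U_\delta$.

(b) Take any $\delta$-correct algorithm and any $\eta\in\mathbf U_\delta$. Then $R(\eta)\ge-2$. Moreover, there is an $\eta'$ with $\eta_1'=\eta_1$ and $0\le\log(f_j'/f_j)\le L^{-1/4}$ for all $j$ such that
$$R(\eta')\ge\Psi(f')-C\quad\text{and}\quad|\Psi(f')-\Psi(f)|\le C.$$

(c) The infimum of $\sup_{\mathbf U_\delta}R$ over $\delta$-correct algorithms equals $\sup_f\Psi(f)+O(1)$. This is $O(1)$ for $K=2$. For $K\ge3$ it is $(\kappa+o(1))\log\log(1/\delta)$, where
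$$\kappa=\frac14\ \sup_{x\ge0:\,\Gamma(x)=0}\ \sum_{j:\,G_j(x)=0}\alpha_j(x)\ \in\ (0,1/4].$$

**Remark 1** At fixed ratios off the folds, $\Psi$ stays bounded as $\delta\to0$, so the lower bound is attained up to $O(T)$. The proof of Lemma 3, with (5), also gives $V_c^*(\eta)T(f)\le1+CL^{-3}$. Thus (a) remains true with $1/V_c^*$ in place of $T$. We make no claim about cost when $\eta_1$ is comparable to $f_*$.

The proof uses Lemmas 1–4 below and Lemmas 5–7 in Section 4. Define $H$ on $\mathbb R\setminus\{0\}$ by $H(\log g(y))=1/h(|y|)$.

**Lemma 1** We have $H''\ge H$, $H'(\log g(1/x))=-A(x)$ and $H'(\log g(-1/x))=B(x)$. The functions $\phi\le A\le B$ are strictly increasing. They and $\rho$ are Lipschitz on bounded subsets of $[0,\infty)$.

**Lemma 2** The vector $x$ is bounded, and $T\asymp t^*\asymp1/f_*$. The quantities $x,\alpha_j,G_j$ are $C$-Lipschitz in $\log f$, and
$$\frac{\partial\log\mu_j}{\partial\log f_j}=\frac{A(x_j)}{B(x_j)\sum_kc_kA(x_k)}\,G_j(x).\tag{6}$$
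There is a constant $x_0>0$ such that $x_j\le x_0$ implies $G_j\le-c_1/2$. If $K=2$, then $G_2$ is a positive constant. If $K\ge3$ and the other $f_k$ are fixed, then $G_j$ is strictly decreasing in $f_j$ and has exactly one zero.

So design $j$ is at a fold exactly when $f_j$ maximizes $\mu_j$.

For an algorithm with finite expected cost, let $I_j(\nu)=\nu\,\mathbb E_\eta N_1+D(f_j,\nu)\,\mathbb E_\eta N_j$. By (5),
$$R(\eta)=\sum_j\alpha_j\big(I_j(\mu_j)-L\big).\tag{7}$$

**Lemma 3** Every $\delta$-correct algorithm has $I_j(\mu_j)\ge L-2$ on $\mathbf U^+$.

Given $\eta\in\mathbf U_\delta$, let $J=\{j:x_j>x_0\}$. Let $M_j=\lceil e^{\ell_j(x)}\rceil$ for $j\in J$, and $M_j=1$ otherwise. The *grid* of $\eta$ consists of the $\eta'$ with $\eta_1'=\eta_1$ and $f_j'=f_je^{r_j/\sqrt L}$, where $r_j\in\{0,\dots,M_j-1\}$. It lies in $\mathbf U^+$ and in the neighborhood described in Theorem 1(b).

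**Lemma 4** Suppose that a $\delta$-correct algorithm has $R\le\log L$ on this grid, and let $j\in J$. Evaluate both $I_j$ and $\mu_j$ at each grid point. Then the grid average of $I_j(\mu_j)$ is at least $L+\log M_j-C$.

The proof of Lemma 4 adapts the mutual information argument for redundancy in universal coding (Rissanen 1984; Clarke and Barron 1990).

## 4 PROPOSED ALGORITHM

The algorithm picks a candidate and samples its competitors one failure at a time. From their failures it decides how long the candidate must run without failing. As in the anchored top-two method of Bandyopadhyay et al. (2024), the allocation is found by balancing indices and watching the first order condition $\Gamma=0$. The new ingredient is a threshold that depends on the allocation through $G_j$ and $\Gamma$.

In this section $L$ is a parameter, which is finally set to $\log(1/\delta)$ plus a constant. Fix $X_0\ge1$ with $\phi(X_0)\min_ic_i\ge2\max_ic_i$, and put $X=\lceil X_0L\rceil/L$.

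A *waiting time* is the number of trials up to and including the next failure, minus an independent uniform variable on $(0,1)$. A *race* samples in rounds all designs that have not yet failed in it, until at most one is left. Its winner is the design with the largest waiting time.

Label the candidate 1 when computing $\Gamma$ and $G_j$. Let $S_{j,n}$ be the sum of the first $n$ waiting times of competitor $j$, and put
$$Z_{j,n}(t)=n\log(1+t/S_{j,n}),\qquad\hat x_j(t)=L^{-1}\min\{1\le n\le XL:Z_{j,n}(t)\ge L\}.$$
We set $\hat x_j(t)=X$ if there is no such $n$, and $Z_{j,0}=0$. Let $\hat x^{j,n}(t)$ be $\hat x(t)$ with its $j$th coordinate replaced by $n/L$. The levels and thresholds are
$$t_i=Le^{i/\sqrt L}\quad(i\in\mathbb Z),\qquad\beta_j(x)=L+\ell_j(x)+\sqrt L\,|\Gamma(x)|.$$
Note that $L\le\beta_j\le L+C\sqrt L$ on $[0,X]^{K-1}$.

**Algorithm 1: Selection with Fold-Corrected Thresholds**

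1. Run one race and make its winner the candidate. Use fresh trials from now on.
2. Observe one failure of each competitor. Abort if some $S_{j,1}<L^2$.
3. Start at a level where all $\hat x_j=1/L$. Move down the levels, observing failures as needed, until $\Gamma(\hat x(t_i))\ge0$. Call this level $\hat t$.
4. Continue each competitor $j$ up to the first $n\in[L\hat x_j(\hat t),XL]$ with $Z_{j,n}(\hat t)\ge\beta_j(\hat x^{j,n}(\hat t))$. Abort if there is none.
5. Bring the candidate up to at least $\hat t$ trials. Select it if none of them fails, and abort otherwise.

*Pacing.* During steps 2–4, keep the candidate's number of trials at $\lfloor\max_jN_j/X\rfloor$, counting from step 2. Abort if it fails.

*After an abort.* Run fresh races. After $r$ races, select a design if its number of wins exceeds that of every other design by $\sqrt{2r(L+2\log r)}$.

The next three lemmas concern the *exponential model*, in which the waiting times of competitor $k$ are independent exponentials with an arbitrary rate $f_k>0$. Appendix H transfers them to Bernoulli trials. Let $\xi_k(v)$ be the solution $\xi<X$ of $g(1/\xi)=e^vf_k$, or $X$ if there is none. This function is $C$-Lipschitz by Appendix B.

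**Lemma 5** There is a variable $\Delta_k\ge1$, determined by the waiting times of $k$ and with $\mathbb E\Delta_k^8\le C$, such that
$$|f_kS_{k,n}-n|\le\Delta_k\sqrt L\quad(n\le XL),\qquad|\hat x_k(Le^v)-\xi_k(v)|\le\Delta_k/\sqrt L\quad(v\in\mathbb R).$$

**$\delta$-correctness:** The factor $e^{-\ell_j}$ acts as a Jacobian. With it, a union bound over all levels and all failure counts loses only a constant.

**Lemma 6** Fix $j$. Let $\mathcal A_i$ be the event that $Z_{j,n}(t_i)\ge\beta_j(\hat x^{j,n}(t_i))$ for some $n\le XL$. Then $\sum_{i\in\mathbb Z}e^{-f_jt_i}\,\mathbb P(\mathcal A_i)\le Ce^{-L}$.

**Sample complexity:** Run steps 3 and 4 for all competitors, ignoring aborts. Let $n_j\le XL$ be the final failure count of $j$, and put $S_j=S_{j,n_j}$.

**Lemma 7** The probability that step 4 fails for some $j$ is at most $CL^{-2}$, and
$$\mathbb E\Big[c_1\hat t+\sum_jc_jS_j\Big]\le T(f)\,\big(L+\Psi(f)+C\big).$$

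## 5 NUMERICAL EXAMPLE

Take $K=3$ and unit costs. Table 1 evaluates the formulas of Section 3; no simulation is involved.

Table 1: The pooled probability of design 3 rises and then falls.

| $f_3/f_2$ | $y_3$ | $\mu_3/f_2$ | $G_3$ | $\alpha_3$ |
|---|---|---|---|---|
| 0.553 | 1.047 | 0.194 | 5.27 | 0.838 |
| 1 | 1.278 | 0.278 | 1.00 | 0.500 |
| **1.097** | **1.363** | **0.281** | **0** | **0.428** |
| 1.808 | 2 | 0.245 | −3.34 | 0.162 |
| 7.788 | 4 | 0.143 | −4.60 | 0.015 |

Since $B>A$ on $(0,\infty)$, we have $G_2+G_3>0$, so at most one design is at a fold. By symmetry, $\kappa\approx0.428/4=0.107$. The critical case is therefore not a tie between the inferior designs: it occurs when one fails about ten percent more often than the other. We have not optimized $C$, and at conventional values of $\delta$ it may well dominate $\Psi$.

## A PROOF OF LEMMA 1

Let $y>0$. The function $m=(\log g)'$ is the mean of the law on $[0,1]$ with density proportional to $e^{yu}$, and $m'$ is its variance. Thus
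$$1/2<m<1,\qquad0<m'\le m(1-m).\tag{8}$$
The derivative of $\log g(-y)$ is $m-1$. Also, $q=h'/h=1/(1-g(-y))$ is decreasing and exceeds 1.

At $\log g(y)$, the chain rule gives $H'=-Hq/m$ and
$$H''/H=(q/m)^2-(q/m)'/m\ge1.$$
At $\log g(-y)$ it gives $H'=Hq/(1-m)$ and
$$\frac{H''}H=\frac{q^2-q'}{(1-m)^2}-\frac{qm'}{(1-m)^3}\ge\frac{q(q-m)}{(1-m)^2}\ge1.$$
Substituting $q=ye^y/h$ and $m=h/(y(e^y-1))$ shows that $A=\phi q/m$ and $B=\phi q/(1-m)$. Hence $\phi\le A\le B$.

The function $\phi$ increases because $h$ does, and $A,B$ increase because $H''>0$. Each of $\phi,\rho,A,B$ is smooth in $y>0$. Together with its derivative, each is at most a polynomial times $e^{-y}$ in absolute value as $y\to\infty$. This gives the Lipschitz bounds in $x=1/y$. ∎

## B PROOF OF LEMMA 2

The equation $\Gamma(x)=0$ gives $\varepsilon\le\max_kx_k\le C$. Hence $t^*f_*=g(1/\max_kx_k)\asymp1$. Also $T=t^*\sum_kc_k\rho(x_k)$, and this sum lies in $[c_1,C]$ because $\rho\ge\phi$.

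With $v=\log t^*$, (4) reads $\sum_kc_kH(v+\log f_k)=c_1$. Therefore
$$\frac{\partial v}{\partial\log f_j}=-\frac{c_jA(x_j)}{\sum_kc_kA(x_k)}\in[-1,0].\tag{9}$$
By (8), the inverse of $x\mapsto\log g(1/x)$ has derivative at most $2x^2$ in absolute value. The Lipschitz claims now follow from Lemma 1. We also have
$$c_jH(v+\log\mu_j)+\sum_{k\ne j}c_kH(v+\log f_k)=c_1.$$
Differentiating gives $G_j\,\partial v+c_jB(x_j)\,\partial\log\mu_j=0$, and (6) follows from (9).

Next, $A\ge\phi$ gives $G_j\le c_jB(x_j)+c_j\phi(x_j)-c_1$, which provides $x_0$. For $K=2$, $x_2$ is constant and $G_2=c_2B(x_2)$.

For $K\ge3$, the derivative (9) lies strictly between $-1$ and $0$. Increasing $f_j$ thus decreases $x_j$ and increases every other $x_k$, so $G_j$ strictly decreases. As $f_j\to\infty$, we have $x_j\to0$ and $G_j$ becomes negative. As $f_j\to0$, all other $x_k\to0$ and $\liminf G_j\ge c_1$. ∎

## C PROOF OF LEMMA 3

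Let $Q_\nu$ be the law of the run when $\eta_1$ and $\eta_j$ are both replaced by $\nu$. This parameter is a limit of instances whose unique safest design is not 1. The probability of selecting 1 within a fixed number of trials is continuous in the parameter. Hence $Q_\nu(\text{select }1)\le\delta$.

Write $t=\mathbb EN_1$ and $s=\mathbb EN_j$. For $\eta_1\le\nu\le1/2$ we have $d(\eta_1,\nu)\le\nu+\nu^2$. By (2), $d(f_j,\nu)\le D(f_j,\nu)+2(f_j-\nu)^2$. So
$$\mathrm{KL}(P_\eta\|Q_\nu)\le I_j(\nu)+t\nu^2+2s(f_j-\nu)^2.\tag{10}$$
Since $D(f_j,\mu_j)=f_j(y_j-1+e^{-y_j})\ge\varepsilon f_j$, the right side at $\nu=\mu_j$ is at most $(1+CL^{-3})I_j(\mu_j)$.

If $\mu_j<\eta_1$, use $Q_{\eta_1}$ instead. Its divergence is $s\,d(f_j,\eta_1)\le s\,d(f_j,\mu_j)$, which obeys the same bound. In both cases (1) finishes the proof. ∎

## D PROOF OF LEMMA 4

By Lemma 2, on the grid we have $\alpha_j\ge\varepsilon$, $y_j\asymp1$ and $\mu_j\asymp f_j$. The hypothesis, (7) and Lemma 3 then give
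$$L-2\le I_j(\mu_j)\le L+C\log L.\tag{11}$$
Fix all grid coordinates except $r=r_j$. Let $P_r$ be the law of the run $\omega$, and let $\mu^r$ be the pooled probability of $j$.

On the box spanned by the grid, $|G_j|\le Ce^{-\ell_j(x)}$. The derivative (6) is at most $|G_j|/c_1$ in absolute value, and $r\le e^{\ell_j(x)}$. Therefore
$$|\log(\mu^r/\mu^0)|\le C/\sqrt L.\tag{12}$$

**Step 1: the run nearly determines $r$.** Fix $r$, and write $\mu=\mu^r$ and $\Lambda(\nu)=\log(dP_r/dQ_\nu)$. Change of measure gives
$$P_r(\Lambda(\nu)\le L-w)\le\delta+e^{-w},\qquad P_r(\Lambda(\nu)\le-w)\le e^{-w}.\tag{13}$$
Thus $\mathbb E(L-\Lambda(\mu))^+\le3$. With (10) and (11), this yields $\mathbb E(\Lambda(\mu)-L)^+\le C\log L$. Hence $P_r(\Lambda(\mu)>2L)\le C\log L/L$.

The Hellinger affinity of the Bernoulli laws with means $\eta_1$ and $\mu$ is at most $1-(\sqrt\mu-\sqrt{\eta_1})^2/2\le e^{-\mu/4}$. So $\exp(\mu N_1/4-\Lambda(\mu)/2)$ is the stopped value of a nonnegative supermartingale started at 1. It follows that $P_r(\mu N_1>8L)\le e^{-L}+C\log L/L$.

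Now take $\nu=\mu/64\ge\eta_1$. When $\mu N_1\le8L$, design 1 contributes at most $2\nu N_1\le L/4$ to $\Lambda(\nu)$. Design $j$ contributes at most $C$ times its number of failures. By (13), $\Lambda(\nu)>L/2$ except with probability $2e^{-L/2}$. So, outside an event of probability $C\log L/L$, the run contains at least $n_0=\lceil\varepsilon L\rceil$ failures of $j$. Let $\mathcal O$ be the event that it does.

The number of trials needed for $n_0$ failures, multiplied by $f_j/n_0$, has mean $e^{-r/\sqrt L}$ and variance at most $1/n_0$. On $\mathcal O$, let $\hat r$ be the grid index whose mean is closest to this statistic. Then $\mathbb E[|\hat r-r|;\mathcal O]\le C$.

An integer variable with bounded first absolute moment has bounded entropy. So, with $r$ uniform and Ent denoting entropy,
$$\mathrm{Ent}(r\mid\omega)\le\mathrm{Ent}\big((\hat r-r)1_{\mathcal O}\big)+\mathbb P(\mathcal O^c)\log M_j\le C.\tag{14}$$

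**Step 2: choice of the alternative.** For each $r$, let $u=\mathbb E(N_1+N_j)$ and $\tilde\mu=f_j'\,\mathbb EN_j/u$. By (11), $u\mu^0\asymp L$. Direct calculation gives
$$I_j(\nu)=I_j(\tilde\mu)+uD(\tilde\mu,\nu).$$
Let $p=p(r)$ be the least integer with $1+p/\sqrt L\ge\sqrt{\tilde\mu/\mu^0}+1/\sqrt L$. Put $\nu_p=\mu^0(1+p/\sqrt L)^2$. Then $\eta_1\le\mu^0/L\le\nu_p\le Cf_j$, and $0\le\sqrt{\nu_p}-\sqrt{\tilde\mu}\le2\sqrt{\mu^0/L}$.

By (2) and (12), $uD(\tilde\mu,\nu_p)\le C$ and $uD(\tilde\mu,\mu^r)\ge\varepsilon p^2-C$. With (10), this gives
$$I_j(\mu^r)\ge\mathrm{KL}(P_r\|Q_{\nu_p})+\varepsilon p^2-C.\tag{15}$$

**Step 3: averaging.** Let $\bar P_p$ be the law of $\omega$ given $p$. It selects design 1 with probability at least $1-\delta$. The chain rule, (1) and (14) give
$$\begin{aligned}\mathbb E\,\mathrm{KL}(P_r\|Q_{\nu_p})&=\mathrm{Ent}(r\mid p)-\mathrm{Ent}(r\mid p,\omega)+\mathbb E\,\mathrm{KL}(\bar P_p\|Q_{\nu_p})\\&\ge\log M_j-\mathrm{Ent}(p)+L-C.\end{aligned}$$
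Gibbs' inequality gives $\mathrm{Ent}(p)\le\varepsilon\,\mathbb Ep^2+\log\sum_{n\in\mathbb Z}e^{-\varepsilon n^2}$, with the $\varepsilon$ of (15). Substitute into (15) and average over the other coordinates. ∎

## E PROOF OF LEMMA 5

Drop the index $k$ and let $a(x)=\log g(1/x)$. By (8), $a(x)-a(x')\ge(1/x-1/x')/2$ for $x\le x'$. Write $\xi=\xi(v)$ and $w=v+\log f$. Then $w\le a(\xi)$, with equality if $\xi<X$. Moreover,
$$Z_n(Le^v)\ge L\iff fS_n\le ne^{w-a(n/L)}.$$

Let $M=\max_{n\le XL}|fS_n-n|$. Doob's inequality gives $\mathbb EM^8\le CL^4$. Let $\mathcal E$ be the event that $fS_n\le ne^{-L/(4n)}$ for some $n\le XL$. Apply the Chernoff bound $\mathbb P(fS_n\le ne^{-b})\le e^{-n(b-1+e^{-b})}$ with $b=L/(4n)\ge1/(4X)$. This gives $\mathbb P(\mathcal E)\le XLe^{-\varepsilon L}$.

Put $\hat n=L\hat x(Le^v)$.

- If $\hat n<L\xi/2$, then $a(\hat n/L)-w\ge L/(4\hat n)$, so $\mathcal E$ occurs.
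- If $L\xi/2\le\hat n<L\xi$, then $a(\hat n/L)-w\ge b:=(L\xi-\hat n)/(2X\hat n)$, and $b\le1$. So $M\ge\hat n(1-e^{-b})\ge(L\xi-\hat n)/(4X)$.
- If $n=\hat n-1>L\xi$, then $\xi<X$ and there is no crossing at $n$. So $M\ge n(1/\xi-L/n)/2\ge(n-L\xi)/(2X)$.

Hence $\Delta=1+(4XM+XL1_{\mathcal E})/\sqrt L$ has the required properties. ∎

## F PROOF OF LEMMA 6

**Step 1: one count at one level.** Write $\mu=f_j$. The Poisson probabilities $\pi(n;w)=e^{-w}w^n/n!$ satisfy
$$\pi(n;w)\le C\min(1,w)\,n^{-1/2}e^{-|\sqrt n-\sqrt w|}\qquad(n\ge1).$$
For $w\ge1$ this follows from Stirling's bound and (2). For $w<1$ it follows from $\pi(n;w)\le w/n!$.

Fix $t=Le^v$, $n\le XL$ and $z\in[L,L+C\sqrt L]$. Put $u=t/(1-e^{-z/n})\le Ct$. The event $Z_{j,n}(t)\ge z$ says that at least $n$ failures occur by time $u-t=ue^{-z/n}$. Therefore
$$\begin{aligned}e^{-\mu t}\,\mathbb P(Z_{j,n}(t)\ge z)&=\sum_{r\ge0}e^{-z(n+r)/n}\pi(n+r;\mu u)\\&\le Ce^{-z}\min(1,\mu t)\,n^{-1/2}e^{-|\sqrt n-\sqrt{\mu u}|}.\end{aligned}$$
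Here we used $z/n\ge1/X$ and $\sqrt{n+r}-\sqrt n\le\sqrt r$.

Let $\psi_z(n)=n(1-e^{-z/n})$. Then $\mu u=n\mu t/\psi_z(n)$ and $\psi_z(n)\le n$. Also $\psi_L\le\psi_z\le(z/L)\psi_L$ and $\psi_L\le L$. Hence
$$|\sqrt n-\sqrt{\mu u}|\ge|\sqrt{\psi_L(n)}-\sqrt{\mu t}|-C.$$
For $0<n\le XL$, the derivative of $\sqrt{\psi_L}$ with respect to $\sqrt n$ is at least $\psi_L'(n)\ge\varepsilon$.

Let $\zeta=\zeta(v)$ be the solution $\zeta<X$ of $g(-1/\zeta)=\mu e^v$, or $X$ if there is none. Since $\psi_L(L\zeta)=Lg(-1/\zeta)$, we obtain
$$e^{-\mu t}\,\mathbb P(Z_{j,n}(t)\ge z)\le Ce^{-z}\,W(\mu t)\,n^{-1/2}e^{-\varepsilon|\sqrt n-\sqrt{L\zeta}|},\tag{16}$$
where $W(w)=\min(1,w)\exp(-(\sqrt w-\sqrt L)^+)\le1$.

**Step 2: the sum over counts.** Let $\bar x(v)$ have $j$th coordinate $\zeta(v)$ and other coordinates $\xi_k(v)$. Put $F(v)=\Gamma(\bar x(v))$ and $G(v)=G_j(\bar x(v))$. Let
$$Y=1+|\sqrt n-\sqrt{L\zeta}|+\sum_{k\ne j}\Delta_k.$$
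By Lemma 5, $\hat x^{j,n}(t)$ is within $CY/\sqrt L$ of $\bar x(v)$. The functions $\Gamma$ and $G_j$ are Lipschitz, and $e^{-b}\le C(1+b)^{-2}$ for $b\ge0$. So
$$e^{L-\beta_j(\hat x^{j,n}(t))}\le CY^3\,b(v),\qquad b(v)=\frac{|G(v)|+L^{-1/4}}{(1+\sqrt L|F(v)|)^2}.$$

For fixed $n$, the threshold depends only on the other competitors. Condition on them, apply (16) and take expectations. Then sum over $n$, noting that $\sum n^{-1/2}\le C$ when $\sqrt n$ ranges over any unit interval. With $v_i=i/\sqrt L$, this gives
$$e^{-\mu t_i}\,\mathbb P(\mathcal A_i)\le Ce^{-L}\,W(\mu t_i)\,b(v_i).$$

**Step 3: the sum over levels.** We have $\sum_iW(\mu t_i)\le C\sqrt L\log L$. Where $|F|>c_1/2$ we have $b\le C/L$, so these levels contribute at most $C$ to $\sum_iW(\mu t_i)b(v_i)$.

If a coordinate of $\bar x(v)$ equals $X$, then $F(v)\ge c_1$. The remaining $v$ form an interval, on which
$$F(v)=c_jH(v+\log\mu)+\sum_{k\ne j}c_kH(v+\log f_k)-c_1.$$
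By Lemma 1, $F'=G$ and $F''\ge F+c_1>0$ there. So $\{|F|\le c_1/2\}$ is a union of at most two intervals, on each of which $F$ is monotone, $F''\ge c_1/2$ and $|F'|\le C$.

Consider the increasing one; the other is symmetric. At most $CL^{1/4}$ of its points $v_i$ have $F'(v_i)\le L^{-1/4}$, and each of these has $b(v_i)\le2L^{-1/4}$.

For its other points, put $u_i=\sqrt LF(v_i)$. The intervals $[u_i,u_i+F'(v_i))$ have bounded length, and by convexity they are disjoint. Hence these points satisfy
$$\sum_ib(v_i)\le\sum_i\frac{2F'(v_i)}{(1+|u_i|)^2}\le C\int_{\mathbb R}\frac{du}{(1+|u|)^2}\le C.\qquad∎$$

## G PROOF OF LEMMA 7

Let $\Delta=\sum_k\Delta_k$ and $\mathcal G=\{\Delta\le L^{1/4}\}$, so that $\mathbb P(\mathcal G^c)\le CL^{-2}$. Let $t^*,x,y,\mu$ be as in (4). The choice of $X$ gives $x_j\le X-\varepsilon$.

**Step 1: the allocation on $\mathcal G$.** The function $v\mapsto\Gamma(\xi(v))$ vanishes at $\log t^*$. Since $A\ge\phi$, its derivative is at most $-c_1/2$ within distance $\varepsilon$ of that point. The nonincreasing function $\Gamma(\hat x(Le^v))$ is uniformly within $C\Delta/\sqrt L$ of it. Hence, on $\mathcal G$,
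$$|\log(\hat t/(Lt^*))|+\|\hat x(\hat t)-x\|\le C\Delta/\sqrt L.\tag{17}$$

Let $z=L+C\sqrt L$ bound all the thresholds. The inequality $Z_{j,n}(\hat t)\ge z$ is equivalent to
$$\log(f_jS_{j,n}/n)\le\log(f_j\hat t/z)-\log g(z/n).$$
The left side is at most $\Delta\sqrt L/n$. If $ny_j\ge z$, then (8) and (17) show that the right side is at least $(y_j-z/n)/2-C\Delta/\sqrt L$.

Now $ny_j-L=y_j(n-Lx_j)$ and $y_j\ge1/X$. So the inequality holds whenever $Lx_j+C\Delta\sqrt L\le n\le XL$. Thus step 4 succeeds on $\mathcal G$, and
$$|n_j-Lx_j|+|f_jS_j-Lx_j|\le C\Delta\sqrt L.\tag{18}$$

**Step 2: an identity for the cost.** Put $\Lambda_j=y_jn_j-(f_j-\mu_j)S_j+\mu_j\hat t$. Given the other competitors' waiting times, $n_j$ is a bounded stopping time. So $\mathbb En_j=f_j\mathbb ES_j$, and (5) gives
$$\mathbb E\Big[c_1\hat t+\sum_jc_jS_j\Big]=T\sum_j\alpha_j\,\mathbb E\Lambda_j.$$
Since $\rho$ is Lipschitz and $\rho(0)=0$, we have $\alpha_jy_j\le C\rho(x_j)/x_j\le C$. It therefore suffices to prove
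$$\mathbb E\Lambda_j\le L+\ell_j(x)+Cy_j.\tag{19}$$

**Step 3: $\Lambda_j$ on $\mathcal G$.** Direct calculation gives
$$\Lambda_j=Z_{j,n_j}(\hat t)+D(n_j,\mu_j(S_j+\hat t))-D(n_j,f_jS_j).$$
The last term is nonpositive. We have $x_j=\mu_j(x_j/f_j+t^*)$, $\mu_j\le f_j$ and $\varepsilon/y_j\le\mu_jt^*\le1$. By (2), (17) and (18), the middle term is at most $C\Delta^2y_j$.

For the first term,
$$Z_{j,n_j}(\hat t)\le Z_{j,n_j-1}(\hat t)+\log(1+\hat t/S_j).$$
By the definition of $n_j$,
$$Z_{j,n_j-1}(\hat t)\le\beta_j(\hat x^{j,n_j-1}(\hat t))\le L+\ell_j(x)+C\Delta.$$
The last inequality uses (17), (18), $\Gamma(x)=0$ and the fact that $\ell_j$ is $CL^{1/4}$-Lipschitz.

It remains to bound the overshoot $\log(1+\hat t/S_j)$. By (17), $f_j\hat t\le2Lg(y_j)$. If $y_j\le\log L$, then (18) gives $f_jS_j\ge L/(2y_j)$, and the overshoot is at most $y_j+\log4$. Otherwise it is at most $\log(1+2Le^{y_j}/(f_jS_{j,1}))$, whose mean is at most $Cy_j$. Hence $\mathbb E[\Lambda_j;\mathcal G]\le L+\ell_j(x)+Cy_j$.

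**Step 4: $\Lambda_j$ off $\mathcal G$.** Always $\Lambda_j\le XLy_j+f_*\hat t$, because $\mu_j\le1/t^*\le f_*$. Choose $\varepsilon$ with $\Gamma(\varepsilon,\dots,\varepsilon)<0$, and let $n_0=\lfloor\varepsilon L\rfloor$. Step 3 of the algorithm cannot stop at a level where all $Z_{k,n_0}\ge L$. So $\hat t\le C\max_kS_{k,n_0}$, and $\mathbb E(f_*\hat t)^2\le CL^2$. Cauchy–Schwarz gives $\mathbb E[\Lambda_j;\mathcal G^c]\le Cy_j$, which proves (19). ∎

## H PROOF OF THEOREM 1

**(a) Correctness.** A waiting time with failure probability $p$ has density
$$p(1-p)^{\lfloor w\rfloor}\le e^p\cdot pe^{-pw},\qquad w>0.\tag{20}$$
Suppose that the candidate is not the safest design. If some competitor has failure probability above $1/L$, then step 2 is passed with probability at most $e^{1-L}$.

Otherwise, by (20), the joint density of the competitors' first $XL$ waiting times is at most $e^{KX}$ times that of the exponential model. Let $j$ denote the safest design, which is now a competitor. The candidate's first $\lceil t_i\rceil$ trials are free of failures with probability at most $e^{-\eta_jt_i}$, independently of these waiting times. By Lemma 6, step 5 errs with probability at most $Ce^{-L}$.

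The safest design is strictly the most likely to win a race. To see this, generate the waiting times by their quantile functions, and exchange the uniform variables of the safest design and a rival. Every win of the rival becomes a win of the safest design. With positive probability, the safest design wins both before and after the exchange.

So the races after an abort stop almost surely. By Hoeffding's inequality, they err with probability at most $\sum_rKe^{-L}r^{-2}$. The total error is thus at most $C_0e^{-L}$ for a constant $C_0$, and we run the algorithm with $L=\log(C_0/\delta)$. This changes $L$ and $\Psi$ by at most $C$, and $\mathbf U_\delta$ lies in the corresponding $\mathbf U^+$.

**(a) Cost.** Let $\eta\in\mathbf U^+$. A race ends once all designs $j\ge2$ have failed, so its mean cost is at most $C/f_*\le CT$. Design 1 loses it with probability at most $C\eta_1/f_*\le CL^{-3}$. By Hoeffding's inequality, an abort is followed by at most $CL$ races on average. By Wald's identity, their mean cost is at most $CLT$.

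A wrong candidate fails within $1/f_*$ trials on average, so pacing bounds the mean cost of steps 2–5 by $CT$. Wrong candidates therefore contribute at most $CT$ in all.

Now let the candidate be design 1. Competitor $j$ receives at most $S_j+XL$ trials. If step 4 succeeds, then $L\le Z_{j,n_j}(\hat t)\le XL\hat t/S_j$, so $S_j/X\le\hat t$. Hence steps 2–5, including pacing, cost at most
$$c_1\hat t+\sum_jc_jS_j+CL+C\sum_jS_{j,XL}\,1\{\text{step 4 fails}\}.$$
By (20), the mean of this nonnegative variable is at most $1+CL^{-2}$ times its mean in the exponential model. Lemma 7, Cauchy–Schwarz and $T\ge\varepsilon L^3$ bound the result by $T(L+\Psi+C)$.

Step 2 aborts with probability at most $\sum_jf_j(L^2+1)\le C/L$. Step 4 aborts with probability at most $CL^{-2}$. The candidate fails with probability at most $\eta_1\cdot CLT\le CL^{-2}$. So aborts add at most $CT$, which proves (a).

**(b)** The bound $R\ge-2$ follows from (7) and Lemma 3. On the grid of $\eta$, Lemma 2 shows that $\alpha_j$ varies by at most $CL^{-1/4}$ and $\ell_j$ by at most $C$. Since $\ell_j\le\frac14\log L$, the function $\Psi$ varies by at most $C$.

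If $R>\log L$ at some grid point, that point serves as $\eta'$. Otherwise (7) and Lemma 3 give, at every grid point,
$$R(\eta')\ge\sum_{j\in J}\big(\alpha_j(f)-CL^{-1/4}\big)\big(I_j(\mu_j)-L+2\big)-2.$$
By Lemma 4, the grid average of the right side is at least $\sum_{j\in J}\alpha_j\ell_j-C$. For $j\notin J$, Lemma 2 gives $\ell_j\le C$. So the grid average of $R$ is at least $\Psi(f)-C$, and some grid point attains this bound.

**(c)** The function $\Psi$ is invariant under scaling of $f$. We may therefore apply (b) at instances with $\max_jf_j\le L^{-3}/2$, whose grids lie in $\mathbf U_\delta$. With (a), this proves the first assertion. For $K=2$, $\Psi$ is bounded by Lemma 2.

As a function of $x$, $\Psi$ is continuous on the compact set $\mathcal S=\{x\ge0:\Gamma(x)=0\}$. The points with positive coordinates are dense in $\mathcal S$, and each arises from $f_j\propto g(1/x_j)$. Hence $\sup_f\Psi=\max_{\mathcal S}\Psi\ge\kappa\log L$.

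Conversely, along any sequence $L\to\infty$, pass to a subsequence on which the maximizers converge to some $x\in\mathcal S$. The terms with $G_j(x)\ne0$ stay bounded, and every $\ell_j$ is at most $\frac14\log L$. So $\limsup\max_{\mathcal S}\Psi/\log L\le\kappa$. For $K\ge3$, Lemma 2 provides a fold, and therefore $\kappa>0$. ∎

## REFERENCES

Aronow, P. M., N. Kallus, and P. Lopatto. 2026. "A Positive Resolution of the Gap-Entropy Conjecture". *arXiv preprint arXiv:2609.10529*.

Bandyopadhyay, A., S. Juneja, and S. Agrawal. 2024. "Optimal Top-Two Method for Best Arm Identification and Fluid Analysis". In *Advances in Neural Information Processing Systems*, Volume 37.

Bhattacharjee, A. and S. Juneja. 2024. "Selecting the Safest Design in Rare Event Settings". In *2024 Winter Simulation Conference (WSC)*.

Clarke, B. S. and A. R. Barron. 1990. "Information-Theoretic Asymptotics of Bayes Methods". *IEEE Transactions on Information Theory* 36(3):453–471.

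Garivier, A. and E. Kaufmann. 2016. "Optimal Best Arm Identification with Fixed Confidence". In *29th Annual Conference on Learning Theory*, 998–1027.

Jennison, C., I. M. Johnstone, and B. W. Turnbull. 1982. "Asymptotically Optimal Procedures for Sequential Adaptive Selection of the Best of Several Normal Means". In *Statistical Decision Theory and Related Topics III*, Volume 2, 55–86. New York: Academic Press.

Kaufmann, E., O. Cappé, and A. Garivier. 2016. "On the Complexity of Best-Arm Identification in Multi-Armed Bandit Models". *Journal of Machine Learning Research* 17(1):1–42.

Kaufmann, E. and W. M. Koolen. 2021. "Mixture Martingales Revisited with Applications to Sequential Tests and Confidence Intervals". *Journal of Machine Learning Research* 22(246):1–44.

Nguyen, N. and T. Dam. 2026. "Sharp Non-Asymptotic Analysis of the Penalized Challenger in β-EB-TCI for Bernoulli Bandits". *arXiv preprint arXiv:2610.01951*.

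Pollak, M. 1978. "Optimality and Almost Optimality of Mixture Stopping Rules". *The Annals of Statistics* 6(4):910–916.

Rissanen, J. 1984. "Universal Coding, Information, Prediction, and Estimation". *IEEE Transactions on Information Theory* 30(4):629–636.

Robbins, H. and D. Siegmund. 1974. "Sequential Tests Involving Two Populations". *Journal of the American Statistical Association* 69(345):132–139.
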